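\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\id}{\textnormal{id}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ERM}{\mathsf{ERM}_{\textnormal{bit}}}
\newcommand{\EXP}{\textnormal{EXP}}
\newcommand{\NP}{\textnormal{NP}}
\newcommand{\sharpP}{\textnormal{\#P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Depth as Padding: A Short Proof of Bit-Model Hardness for Deep Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
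In the bit model of Empirical Risk Minimization ($\ERM$), the parameters of a neural network are rationals of polynomial bit-length. Doron-Arad and Mossel proved that $\ERM$ with a polynomial-time $0/1$ loss is $\sharpP$-hard for every rational polynomial activation of degree at least $2$, even with a promise gap or with bounded node values. Their proof simulates straight-line programs and uses auxiliary samples to fix the weights. We give a self-contained proof of under a page that needs neither step. A path of $n$ neurons can output a bounded rational with at least $2^n$ bits, and this number acts as padding for the loss. The argument also strengthens the theorem: the problem is $\EXP$-hard under many-one reductions, already for width one and scalar input and output. Our loss differs from the digit-reading loss of the original proof, so an independent appendix gives a short proof for that loss as well.
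\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) asks whether the parameters of a given network can be chosen so that its total loss on a given dataset is at most a threshold. With real parameters, the problem is $\exists\mathbb{R}$-complete already for shallow networks~\cite{AKM21,BHJMW23}. Doron-Arad and Mossel~\cite{DM26} introduced the variant $\ERM$, in which the parameters must be written with polynomially many bits. They showed that the activation then determines the complexity of deep networks. The problem is in $\NP$ for piecewise-linear activations, and it is $\sharpP$-hard for every non-linear rational polynomial.

Their lower bound has four ingredients. It starts from the $\sharpP$-hardness of \textsf{BitSLP}, the problem of finding one bit of the value of a straight-line program (SLP)~\cite{ABKM09}. A gadget made of shifted copies of the activation simulates multiplication. Auxiliary samples force every good parameter vector to carry out the simulation. Finally, the program is rescaled to keep its values bounded. This suggests a question:
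\begin{quote}
\emph{Must the network compute a hard number, or is it enough that it can compute a long one?}
\end{quote}
We show that a long number is enough. A polynomial-time loss may run a Turing machine for as many steps as the prediction has bits. If the machine rejects, then no prediction has zero loss, so there is nothing to force. If it accepts within exponential time, then any sufficiently long prediction has zero loss, and iterating the activation produces one.

\subsection{Main Results}

The following theorem contains \cite[Theorem~1.1]{DM26}. The two refinements stated there, a promise gap and bounded node values, hold simultaneously.

\begin{theorem}
\label{thm:main}
There is a polynomial-time computable $0/1$ loss for which the following holds. Let $\sigma\in\Q[T]$ have degree at least $2$, and fix rationals $0\le a<b$. Then $\ERM$ with activations in $\{\sigma,\id\}$ and promise gap $(a,b)$ is $\EXP$-hard under polynomial-time many-one reductions. In particular, it is $\sharpP$-hard under polynomial-time Turing reductions.

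In each hard instance the network is a path with one input and one output, and there is an optimal parameter vector under which all node values are bounded by a constant depending only on $\sigma$.
\end{theorem}

Since the weights are unconstrained, no constant bounds the node values under \emph{all} parameter vectors. In~\cite{DM26}, where every vertex is an output, the bound holds for all vectors of loss at most $b$. Remark~\ref{rem:bounded} gives the same guarantee here.

The time hierarchy theorem yields the first part of the next corollary, which needs no complexity assumption.

\begin{corollary}
For every $\sigma$ as above, $\ERM\notin\textnormal{P}$. Moreover, $\ERM\in\NP$ would imply $\NP=\EXP$.
\end{corollary}

Table~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Proof in~\cite{DM26}} & \textbf{Section~\ref{sec:main}}\\
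\midrule
Imported hardness & \textsf{BitSLP} & none\\
Network & SLP with product gadgets & path with equal weights\\
Fixing the weights & auxiliary samples & not needed\\
Bounded values & rescaled SLP & triangle inequality\\
Loss & equality and digit tests & clocked simulation\\
Input/output dimension & polynomial & $1$\\
Conclusion & $\sharpP$-hard & $\EXP$-hard\\
\bottomrule
\end{tabular}
\caption{Two proofs of the hardness of $\ERM$ for polynomial activations.}
\label{tab:compare}
\end{table}

\subsection{Discussion}

We comment on what the argument uses and on what it leaves open.

\paragraph{The running time of the loss.}
As in~\cite{DM26}, a loss is polynomial-time if its running time is polynomial in the bit-length of its arguments. Both proofs apply such a loss to a prediction that is exponentially longer than the instance. Our proof shows that this feature of the model already implies the theorem. The loss does not create the hardness by itself: at constant depth, or with piecewise-linear activations, predictions have polynomial length and the problem with the same loss is in $\NP$~\cite{DM26}.

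\paragraph{Loss functions.}
Our loss is artificial, more so than the loss in~\cite{DM26}, which only tests equality or reads one binary digit. The theorem allows either. For readers interested in the digit loss itself, Appendix~\ref{sec:digit} shortens the original route to $\sharpP$-hardness. We make no claim about the square or hinge loss, or about the backpropagation results of~\cite{DM26}.

\paragraph{Dimensions.}
Doron-Arad and Mossel ask whether their theorem holds with constant input and output dimensions, which they obtain only after adding a regularizer. Theorem~\ref{thm:main} answers this affirmatively for the class of losses in their statement. We do not settle the question for the digit loss.

\subsection{Related Work}

\paragraph{Hardness of ERM.}
Training was shown to be NP-hard for very small networks by Blum and Rivest~\cite{BR92}. For deep networks, Doron-Arad~\cite{D25} used SLPs to obtain conditional lower bounds when the weights come from given finite sets and the activations are specially designed. The closest work is~\cite{DM26}, which contains the only earlier proof of its theorem that we know of. We take from it the model, the statement, and the repetition of samples to create a gap.

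\paragraph{Padding and long numbers.}
Our two tools are classical. Padding is a standard way of trading input length for running time~\cite[Section~2.6]{AB09}. The growth of denominators under polynomial iteration is a basic fact of arithmetic dynamics~\cite{S07}, and the computational power of long numbers obtained by repeated multiplication was studied by Hartmanis and Simon~\cite{HS74}. The growth of bit-length with depth is also the intuition offered in~\cite{DM26}. Our contribution is to observe that these tools alone prove the theorem.

\paragraph{Organization.}
Section~\ref{sec:prel} recalls the model, and Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}. Appendix~\ref{sec:digit} treats the digit loss and is not used elsewhere.

\section{Preliminaries}
\label{sec:prel}

\paragraph{Rationals.}
Rationals are encoded in lowest terms, and $\len(u)$ is the total number of bits in the numerator and denominator of $u$. For a prime $p$, let $\nu_p(u)$ be the exponent of $p$ in $u$, with $\nu_p(0)=\infty$. If one term of a sum has strictly smaller $\nu_p$ than all the others, then the sum has the same $\nu_p$ as that term.

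\paragraph{ERM in the bit model.}
We use the definitions of~\cite{DM26}. An instance $I$ consists of a network, a multiset $\cD$ of rational samples $(x,y)$, a loss $\cL$ computable in polynomial time on rational arguments, and a threshold $\gamma$. The network is a directed acyclic graph $(V,E)$ with designated output vertices. Each non-source vertex, or \emph{neuron}, has an activation $\sigma^v$. A parameter vector $\theta$ assigns a rational weight $w_{u,v}$ and bias $\beta_{u,v}$ to each edge. On input $x$, the sources hold the coordinates of $x$, and a neuron $v$ has the value
\begin{equation}
\label{eq:node}
f^v_\theta(x)=\sigma^v\Bigl(\sum_{(u,v)\in E}\bigl(w_{u,v}f^u_\theta(x)+\beta_{u,v}\bigr)\Bigr).
\end{equation}
Let $f_\theta(x)$ be the vector of output values, and let $L(\theta)=\sum_{(x,y)\in\cD}\cL(f_\theta(x),y)$.

A vector $\theta$ is \emph{feasible} if its encoding has at most $C_1|I|^{C_2}$ bits, for fixed and sufficiently large constants $C_1,C_2$. The problem $\ERM$ asks whether $L(\theta)\le\gamma$ for some feasible $\theta$. With \emph{promise gap} $(a,b)$, we take $\gamma=a$ and are promised that the minimum of $L$ over feasible vectors is at most $a$ or at least $b$.

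\paragraph{Complexity classes.}
A language is in $\EXP$ if a deterministic Turing machine decides it in time $2^{q(|s|)}$ on input $s$, for some polynomial $q$ with nonnegative integer coefficients. A function is in $\sharpP$ if it counts the polynomial-length certificates accepted by a polynomial-time verifier. We fix a standard encoding of pairs of a deterministic machine $M$ and a string $s$ by positive integers $\langle M,s\rangle$.

\section{Hardness of Deep Networks by Padding}
\label{sec:main}

We first show that iterating $\sigma$ produces numbers that are bounded but long.

\begin{lemma}
\label{lem:long}
Let $\sigma(T)=\sum_{k=0}^{\mu}r_kT^k\in\Q[T]$ have degree $\mu\ge2$, and let $R=\lceil\sum_k|r_k|\rceil$. There is a prime $p$ such that the sequence
\[
x_0=1/p,\qquad x_{i+1}=\sigma(x_i/R)
\]
satisfies $|x_i|\le R$ and $\len(x_i)\ge 2^i$ for all $i\ge0$.
\end{lemma}

\begin{proof}
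We have $|x_0|\le1\le R$, and $|x|\le R$ implies $|\sigma(x/R)|\le\sum_k|r_k|\le R$. This proves the first bound.

Write $\sigma(T/R)=\sum_k c_kT^k$, and choose $p$ dividing neither the numerator of $c_\mu$ nor the denominator of any $c_k$. If $\nu_p(x)=-e<0$, then $\nu_p(c_\mu x^\mu)=-\mu e$, while $\nu_p(c_kx^k)\ge-ke>-\mu e$ for $k<\mu$. Hence $\nu_p(\sigma(x/R))=-\mu e$. By induction $\nu_p(x_i)=-\mu^i$, so the denominator of $x_i$ is at least $p^{\mu^i}\ge2^{2^i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the loss on $\Q\times\Q$ by
\[
\cL(u,y)=
\begin{cases}
0 & \text{if $y=\langle M,s\rangle$ and $M$ accepts $s$ within $\len(u)$ steps,}\\
1 & \text{otherwise.}
\end{cases}
\]
Direct simulation computes it in time polynomial in $\len(u)+\len(y)$.

\smallskip
\noindent\emph{The instance.}
Let $A\in\EXP$ be decided by $M$ in time $2^{q(|s|)}$. Given $s$, put $n=q(|s|)+1$. The network is the path $v_0\to v_1\to\dots\to v_n$, with activation $\sigma$ at every neuron and output $v_n$. The dataset consists of $\lceil b\rceil$ copies of the sample $(1/p,\langle M,s\rangle)$, with $p$ from Lemma~\ref{lem:long}. This instance is computable in polynomial time.

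Let $\theta^*$ give every edge weight $1/R$ and bias $0$. It has $O(n)$ bits, so it is feasible. Under $\theta^*$, the value of $v_i$ is $x_i\in[-R,R]$.

\smallskip
\noindent\emph{Correctness.}
If $s\in A$, then $M$ accepts $s$ within $2^n\le\len(x_n)$ steps, so $L(\theta^*)=0\le a$. If $s\notin A$, then $M$ never accepts $s$, so $L(\theta)=\lceil b\rceil\ge b$ for every $\theta$. Thus the reduction is correct, and $\theta^*$ is optimal in both cases.

\smallskip
\noindent\emph{Counting.}
Let $F\in\sharpP$. Enumerating certificates shows that the language $\{(s,k):F(s)\ge k\}$ is in $\EXP$. Binary search on $k$ therefore computes $F(s)$ with polynomially many queries to $\ERM$, all of the above form.
\end{proof}

\begin{remark}[Bounded values for all good parameters]
\label{rem:bounded}
Make every neuron of the path an output, as in~\cite{DM26}. For a nonzero label vector, let the loss apply $\cL$ to the last coordinates of the prediction and the label. For the zero label, let it be $1$ if some output lies outside $[-R,R]$, and $0$ otherwise. Pad the old labels with leading zeros, and add $\lceil b\rceil+1$ samples with input $1/p$ and label zero. The optimum is unchanged, and now \emph{every} $\theta$ with $L(\theta)\le\lceil b\rceil$ has all node values in $[-R,R]$. This includes every optimal $\theta$.
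\end{remark}

\begin{remark}[Uniformity]
The reduction stays polynomial if the coefficient list of $\sigma$ is part of the input. Indeed, a positive $m$-bit integer is not divisible by all of the first $m$ primes, so $p$ can be found by trial. Also, any constants $C_1,C_2\ge1$ suffice, since repeating the dataset increases $|I|$ and preserves the gap.
\end{remark}

\begin{remark}[A matching upper bound]
For any fixed polynomial-time loss, $\ERM$ with activations in $\{\sigma,\id\}$ is in $\EXP$. There are $2^{\poly(|I|)}$ feasible vectors. In evaluating one of them, each neuron multiplies the largest bit-length seen so far by at most $\poly(|I|)$, so all values have $2^{\poly(|I|)}$ bits. With the loss above, the problem is therefore $\EXP$-complete.
\end{remark}

\appendix

\section{Hardness for the Digit Loss}
\label{sec:digit}

This appendix is not needed for Theorem~\ref{thm:main}. It gives a short proof of $\sharpP$-hardness for the kind of loss used in~\cite{DM26}. Let $t$ be a designated output neuron. A label is a pair $(y,j)$ of an output vector and an integer $j\ge0$.\footnote{Labels in~\cite{DM26} carry a similar flag. Formally, $j$ can be the label coordinate of a dummy output whose value is ignored.} Set
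\[
\cL_{\rm dig}(\hat y,(y,j))=
\begin{cases}
\mathbf 1[\hat y\ne y] & \text{if } j=0,\\
\mathbf 1\bigl[\lfloor 2^j|\hat y_t|\rfloor\text{ is even}\bigr] & \text{if } j\ge1.
\end{cases}
\]
The second case reads the $j$-th digit after the binary point, as in the bounded version of~\cite{DM26}. It takes polynomial time by modular exponentiation, since $\lfloor2^ju/v\rfloor$ is even exactly when $(2^ju\bmod 2v)<v$.

\begin{theorem}
\label{thm:digit}
Fix $\sigma\in\Q[T]$ of degree $\mu\ge2$ and rationals $0\le a<b$. Then $\ERM$ with activations in $\{\sigma,\id\}$, loss $\cL_{\rm dig}$ and promise gap $(a,b)$ is $\sharpP$-hard under polynomial-time Turing reductions. In the hard instances, every optimal $\theta$ has node values $O_\sigma(1)$ on all samples.
\end{theorem}

We follow the plan of~\cite{DM26}: simulate arithmetic by shifts of $\sigma$ and polarization, and fix the weights by feeding inputs to the neurons and observing their values. The encoding of the permanent comes from the hardness proof for \textsf{BitSLP}~\cite{ABKM09}. The savings are that one interpolation argument handles all edges, a finite difference gives the gadget, and evaluation at a small point makes rescaling unnecessary. The only result we import is Valiant's theorem that computing the permanent of a $0/1$ matrix is $\sharpP$-hard under polynomial-time Turing reductions~\cite{V79}.

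Call a network with parameters $\theta^*$ \emph{exposed} if the following hold.
\begin{itemize}
\item Every neuron is an output.
\item Every $\sigma$-neuron has one incoming edge, which comes from an $\id$-neuron.
\item Every $\id$-neuron has a private source, joined only to it, by an edge of weight $1$ and bias $0$. There are no other sources.
\end{itemize}
Let $W$ be the set of $\id$-neurons. Solving for the private sources shows that, for each $z\in\Q^W$, there is a unique input $x(z)$ on which $\theta^*$ gives each $v\in W$ the value $z_v$. Every input has this form. Let $Z=\{\tau e_v: v\in W,\ \tau=0,\dots,\mu\}$, where $e_v$ is a standard unit vector.

\begin{lemma}
\label{lem:force}
In an exposed network, if $f_\theta(x(z))=f_{\theta^*}(x(z))$ for all $z\in Z$, then $f_\theta=f_{\theta^*}$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the vector space of functions $c+\sum_{v\in W}g_v(z_v)$, where each $g_v$ is a polynomial of degree at most $\mu$ with $g_v(0)=0$. A member of $\mathcal P$ that vanishes on $Z$ is zero: evaluation at $0$ gives $c=0$, and then each $g_v$ has $\mu+1$ roots.

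Let $F_u(z)=f^u_{\theta^*}(x(z))$. For a neuron $u$, this is a polynomial of degree at most $\mu$ in a single coordinate of $z$. For a source $u$, it is an affine combination of such polynomials. Using the parameters of $\theta$, define for each neuron $v$
\[
\rho_v=F_v-\sigma^v\Bigl(\sum_{(u,v)\in E}\bigl(w_{u,v}F_u+\beta_{u,v}\bigr)\Bigr).
\]
Then $\rho_v\in\mathcal P$. For an $\id$-neuron this holds by linearity. For a $\sigma$-neuron it holds because the sum has a single term, in which $F_u=z_u$. All neurons are outputs, so the hypothesis and~\eqref{eq:node} give $\rho_v=0$ on $Z$, and hence everywhere. Thus for every $z$, the values $F_v(z)$ satisfy the recursion~\eqref{eq:node} for $\theta$ on input $x(z)$. This recursion has a unique solution, so $f_\theta=f_{\theta^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digit}]
Given a matrix $B\in\{0,1\}^{n\times n}$, let
\[
P(T)=\prod_{i=1}^n\ \sum_{k=1}^{n}B_{ik}\,T^{2^{k-1}},\qquad \varepsilon=2^{-n^2}.
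\]
A sum of $n$ powers of two with a repeated term has fewer than $n$ ones in binary. Hence the coefficient of $T^{2^n-1}$ in $P$ is the permanent of $B$. All coefficients are integers between $0$ and $n^n<2^{n^2}$, so they are the digits of $P(\varepsilon)$ in base $2^{n^2}$. The permanent is therefore given by $n^2$ binary digits of $P(\varepsilon)$, at known positions $j\le n^22^n$ after the point. It suffices to find one such digit with one query.

\smallskip
\noindent\emph{The network.}
The operator $\Delta g(T)=g(T+1)-g(T)$ lowers the degree of a nonconstant polynomial by exactly one, so $\Delta^{\mu-2}\sigma$ is quadratic. Consequently, $T^2$ is a rational linear combination of $1,T,\sigma(T),\dots,\sigma(T+\mu-2)$. We can thus square the value of an $\id$-neuron using $\mu-1$ new $\sigma$-neurons and one new $\id$-neuron. Products follow from $4xy=(x+y)^2-(x-y)^2$.

Start with two $\id$-neurons holding $\varepsilon$ and $0$. Compute the powers $\varepsilon^{2^{k-1}}$ by squaring, the row sums one term at a time, and their product one factor at a time. Let $t$ be the final neuron. Attach the private sources and make all neurons outputs. This gives an exposed network of size $O_\sigma(n^2)$, whose in-degrees are $O_\sigma(1)$ and whose parameters $\theta^*$ come from a finite set depending only on $\sigma$. Let $x^*$ be the input that is $\varepsilon$ at the source of the first neuron and $0$ elsewhere. Then $f^t_{\theta^*}(x^*)=P(\varepsilon)$.

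On $x^*$, all the powers, partial sums and partial products lie in $[0,1]$, because $n\varepsilon\le1$. Hence all node values, including those inside the gadgets, are $O_\sigma(1)$. The same is true on $x(z)$ for $z\in Z$, since the $\id$-neurons then have values in $\{0,\dots,\mu\}$. These inputs $x(z)$ and their outputs are computable in polynomial time.

\smallskip
\noindent\emph{The dataset.}
For each $z\in Z$, take $\lceil b\rceil+1$ copies of the sample with input $x(z)$ and label $(f_{\theta^*}(x(z)),0)$. Add $\lceil b\rceil$ copies of $(x^*,(0,j))$. The vector $\theta^*$ is feasible, and $L(\theta^*)$ is $0$ if the $j$-th digit of $P(\varepsilon)$ is $1$, and $\lceil b\rceil$ otherwise. Any $\theta$ with $L(\theta)\le\lceil b\rceil$ passes all equality tests, so $f_\theta=f_{\theta^*}$ by Lemma~\ref{lem:force}. Thus the optimum is $L(\theta^*)$, and every optimal $\theta$ has the same node values as $\theta^*$.
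\end{proof}

\end{document}
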